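# Inductive Bias Learning from Multi-Task Capacity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that meets many related tasks can use them to choose a hypothesis space for the tasks still to come. Baxter's theorem guarantees success in terms of two capacities. One controls the joint learning of a fixed set of tasks. The other controls generalization to novel tasks, and it determines how many tasks must be sampled. We show that this second capacity can be dropped. For data from any countable domain, we give a learner whose output is a space of stochastic hypotheses that contains good solutions to novel tasks and enjoys uniform convergence on them. With $n$ training tasks and accuracy $\varepsilon$, only the capacity for learning about $\varepsilon n$ tasks jointly enters the bound. For every nontrivial Boolean family the result is optimal up to universal constants: $\Theta(d_{\mathbb H}(\lceil\varepsilon n\rceil)/\varepsilon^2)$ examples per task are necessary and sufficient, where $d_{\mathbb H}$ is Baxter's multi-task dimension. For a network with $W$ shared weights and $k$ features, the capacity-dependent number of tasks falls from order $W/\varepsilon^2$ to order $W/(k\varepsilon)$.

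## 1. Introduction

A hypothesis space is useful when it contains a good solution and when small training error within it can be trusted. Baxter (2000) showed that such a space can be learnt. In his model the learner is given a family $\mathbb H$ of candidate spaces. It receives $m$ examples of each of $n$ tasks, drawn from an unknown *environment*, and must produce a space that will serve for further tasks from that environment.

Baxter's main theorem has two conditions. The condition on $m$ is essentially the one needed to learn the $n$ training tasks together. The condition on $n$ involves a separate quantity, which we call the *task capacity*. For a network with $W$ shared weights it asks for more than $W$ tasks. Baxter observed that experiments had succeeded with far fewer, and he left open whether so many are necessary. The task capacity can even be infinite for families whose tasks are easy to learn jointly.

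This paper shows that the task capacity is the price of requiring the output to be a member of $\mathbb H$. We let the learner build a new space, and we require of that space the two properties named above. Informally, the conclusions are as follows.

- If $j$ tasks can be learnt jointly from $m$ examples each, in the sense of Baxter's multi-task capacity, then $O(j/\varepsilon)$ tasks suffice to learn a hypothesis space in which novel tasks need $O(m)$ examples. Confidence $1-\delta$ costs a further $O(\varepsilon^{-2}\log(1/\delta))$ tasks, whatever the family.
- For each nontrivial Boolean family this trade-off cannot be improved by more than a constant factor. In particular, the factor $1/\varepsilon$ is necessary.

The learnt hypotheses predict at random, and the data are assumed to come from a countable set, on which no bound depends. Like Baxter, we study sample complexity and not computation.

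### 1.1 Related Work

- **Selecting a member of the family.** Baxter's bounds have been refined using Gaussian complexities (Maurer, Pontil, & Romera-Paredes, 2016) and the pseudo-dimension of empirical error functions (Aliakbarpour et al., 2024). Pentina and Lampert (2014) give a PAC-Bayesian counterpart. Each of these keeps a complexity term that decreases only with the number of tasks. Alon, Hanneke, Moran, and Shalit (2024) determine rates for finite families in the realizable case. Proposition 4 uses spaces of singletons similar to theirs.

- **Reductions to multi-task learning.** The closest result is due to Aliakbarpour et al. (2024). They store the training sets and, when a novel task arrives, run a multi-task learner on all the tasks together. This already avoids the task capacity, but its output is an algorithm and not a hypothesis space. The difference matters: for partial concept classes there are learnable problems that no learner with a range of finite VC dimension can solve (Alon, Hanneke, Holzman, & Moran, 2021). Our space is fixed before the novel task is seen, and every learner that searches it generalizes. Theorem 6 shows that the two problems have different complexities. The reduction is governed by $d_{\mathbb H}(n+1)$, and the learning of a space by $d_{\mathbb H}(\lceil\varepsilon n\rceil)$.

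- **Task diversity.** Tripuraneni, Jordan, and Jin (2020) and Du, Hu, Kakade, Lee, and Lei (2021) obtain transfer from few tasks by assuming a common true representation and sufficiently diverse tasks. We make neither assumption.

- **Leave-one-out methods.** Designing a learner through a leave-one-out guarantee goes back to Haussler, Littlestone, and Warmuth (1994). Compactness is used in that setting by Asilis, Devic, Dughmi, Sharan, and Teng (2024). Our passage to high probability adapts the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy (2023), in the agnostic form of Dughmi, Kalayci, and York (2024). The new ingredient is Theorem 8, a leave-one-out theorem for entire hypothesis spaces.

### 1.2 Overview of the Paper

Section 2 defines the model and states the main theorem. Section 3 applies it to feature learning and gives matching bounds for Boolean families. Section 4 lists open problems. The longer proofs are in the appendices. The principal symbols are collected here.

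| Symbol | Description | Section |
|---|---|---|
| $\mathrm{er}_Q(\mathcal H)$ | Loss of a space on the environment $Q$ | 2.1 |
| $\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)$ | Loss of a space on the sample $\mathbf z$ | 2.1 |
| $\mathrm{gap}_P,\ \mathrm{gap}_Q$ | Uniform deviation on a task, on an environment | 2.1 |
| $\mathcal C(\alpha,\mathbb H_l^j),\ \mathcal C_\infty(\alpha,\mathbb H_l^j)$ | Multi-task capacities | 2.2 |
| $\mathcal C(\alpha,\mathbb H^*)$ | Task capacity | 2.2 |
| $d_{\mathbb H}(j)$ | Multi-task dimension | 3.3 |
| $\mathrm{Rad}_z,\ R_j$ | Rademacher averages | A |

## 2. The Bias Learning Model

### 2.1 Tasks, Environments and Hypothesis Spaces

A bias learning problem has the following parts:

- a countable input space $X$, a compact metric output space $Y$ (such as $\{\pm1\}$ or $[0,1]$), and a countable set $Z\subseteq X\times Y$ of possible examples;
- a continuous loss function $l\colon Y\times Y\to[0,1]$;
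- an environment $Q$, which is a distribution over *tasks*, a task being a distribution $P$ on $Z$;
- a nonempty family $\mathbb H$ of nonempty sets of functions $h\colon X\to Y$.

When $Y$ is finite, every loss function is continuous. Countability removes all questions of measurability. Section 3.2 treats real-valued data by rounding.

A *stochastic hypothesis* $g$ assigns to each $x$ a distribution $g(x)$ on $Y$. Its loss is $g_l(x,y):=\mathbb E_{y'\sim g(x)}\,l(y',y)$. Ordinary hypotheses are a special case. The set $K$ of all stochastic hypotheses is convex, and it is compact under pointwise weak convergence. Each map $g\mapsto g_l(x,y)$ is affine and continuous.

Write $\mathrm{er}_P(g)$ for the mean of $g_l$ under $P$, and $\hat{\mathrm{er}}_z(g)$ for its mean over a training set $z\in Z^m$. An $(n,m)$-*sample* $\mathbf z=(z_1,\dots,z_n)$ is generated by drawing independent tasks $P_i\sim Q$ and then $z_i\sim P_i^m$. For any nonempty $\mathcal H\subseteq K$, put

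$$\mathrm{er}_Q(\mathcal H):=\mathbb E_{P\sim Q}\inf_{g\in\mathcal H}\mathrm{er}_P(g),\qquad \hat{\mathrm{er}}_z(\mathcal H):=\inf_{g\in\mathcal H}\hat{\mathrm{er}}_z(g),\qquad \hat{\mathrm{er}}_{\mathbf z}(\mathcal H):=\frac1n\sum_{i=1}^n\hat{\mathrm{er}}_{z_i}(\mathcal H).$$

A *bias learner* maps $(n,m)$-samples to spaces $\hat{\mathcal H}\subseteq K$. Making $\mathrm{er}_Q(\hat{\mathcal H})$ small is trivial on its own, since the learner could return all of $K$. The space must also support generalization, which we measure by

$$\mathrm{gap}_P(\mathcal H):=\mathbb E_{z\sim P^m}\sup_{g\in\mathcal H}\big[\mathrm{er}_P(g)-\hat{\mathrm{er}}_z(g)\big],\qquad \mathrm{gap}_Q(\mathcal H):=\mathbb E_{P\sim Q}\,\mathrm{gap}_P(\mathcal H).$$

Both quantities are nonnegative. However a hypothesis is chosen from $\mathcal H$ on a novel task, its expected true error exceeds its expected training error by at most $\mathrm{gap}_Q(\mathcal H)$. In particular, minimizing training error gives expected error at most $\mathrm{er}_Q(\mathcal H)+\mathrm{gap}_Q(\mathcal H)$.

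### 2.2 Covering Numbers

Let $\mathbb H^j$ be the set of tuples $(h_1,\dots,h_j)$ whose entries all lie in one member of $\mathbb H$.

**Definition 1.** *Given tasks $P_1,\dots,P_j$, an $\alpha$-cover is a set of tuples $(\varphi_1,\dots,\varphi_j)$ of functions $Z\to[0,1]$ such that every $(h_1,\dots,h_j)\in\mathbb H^j$ satisfies*

$$\frac1j\sum_{u=1}^j\mathbb E_{P_u}\big|(h_u)_l-\varphi_u\big|\le\alpha\tag{1}$$

*for some tuple in the set. The multi-task capacity $\mathcal C(\alpha,\mathbb H_l^j)$ is the supremum over $P_1,\dots,P_j$ of the least size of an $\alpha$-cover. Replacing each $\mathbb E_{P_u}$ by a supremum over $Z$ defines $\mathcal C_\infty(\alpha,\mathbb H_l^j)$.*

**Definition 2.** *Let $\mathbb H^*$ consist of the functions $P\mapsto\inf_{h\in\mathcal H}\mathrm{er}_P(h)$, for $\mathcal H\in\mathbb H$. The task capacity $\mathcal C(\alpha,\mathbb H^*)$ is the supremum over $Q$ of the $\alpha$-covering number of $\mathbb H^*$ in $L^1(Q)$.*

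Baxter's Definition 3 places the absolute value in (1) outside the sum, and this needs correcting. An average of $j$ independent $[0,1]$-valued terms has standard deviation at most $1/(2\sqrt j)$. The literal definition therefore gives every family capacity $O(1/\alpha)$ once $j\ge4/\alpha^2$. His theorem would then fail for the family whose only member is the space of all Boolean functions on a large finite set. Distance (1) is what his symmetrization argument requires, and his capacity estimates for feature classes hold for it. We read his theorem accordingly.

### 2.3 Bias Learning without the Task Capacity

We first recall the result to be improved. Logarithms are natural unless marked otherwise.

**Theorem 1 (Baxter, 2000, Theorem 2).** *Let $\mathbb H$ be permissible (a measurability condition). Suppose that*

$$n\ge\max\Big\{\frac{256}{\varepsilon^2}\log\frac{8\,\mathcal C(\varepsilon/32,\mathbb H^*)}{\delta},\ \frac{64}{\varepsilon^2}\Big\},\qquad m\ge\max\Big\{\frac{256}{n\varepsilon^2}\log\frac{8\,\mathcal C(\varepsilon/32,\mathbb H_l^n)}{\delta},\ \frac{64}{\varepsilon^2}\Big\}.$$

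*Then with probability at least $1-\delta$, $\mathrm{er}_Q(\mathcal H)\le\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)+\varepsilon$ for every $\mathcal H\in\mathbb H$.*

Our main theorem makes no reference to $\mathbb H^*$.

**Theorem 2.** *Let $\mathbb H$ be any hypothesis space family and let $0<\varepsilon,\delta<1$. Suppose that*

$$n\ge\frac{256}{\varepsilon^2}\log\frac5\delta,\tag{2}$$

*and that for some integer $j$ with $1\le j\le\varepsilon n/128$,*

$$m\ge\frac{512}{\varepsilon^2}\Big(1+\frac1j\log\mathcal C\big(\varepsilon/32,\mathbb H_l^j\big)\Big).\tag{3}$$

*Then there is a bias learner such that, for every environment $Q$, with probability at least $1-\delta$ over the $(n,m)$-sample $\mathbf z$, its output $\hat{\mathcal H}$ satisfies*

$$\mathrm{er}_Q(\hat{\mathcal H})\le\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)+\varepsilon\quad\text{for all }\mathcal H\in\mathbb H,\qquad\text{and}\qquad\mathrm{gap}_Q(\hat{\mathcal H})\le\varepsilon/2.\tag{4}$$

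*Proof.* See Appendix A. ∎

Some remarks on the theorem:

1. Condition (2) is the same for all families. It is of the order needed to estimate the mean of a single bounded function of the task.

2. As in Theorem 1, any member of $\mathbb H$ that fits the sample certifies the quality of the output. Also $\mathbb E\,\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)\le\mathrm{er}_Q(\mathcal H)$ for each $\mathcal H$. Applying Hoeffding's inequality to one nearly optimal $\mathcal H$ therefore gives $\mathrm{er}_Q(\hat{\mathcal H})\le\inf_{\mathcal H\in\mathbb H}\mathrm{er}_Q(\mathcal H)+2\varepsilon$ with probability at least $1-2\delta$.

3. Condition (3) has the form of Baxter's condition on $m$, evaluated at about $\varepsilon n$ tasks in place of $n$. Theorem 6 shows that this change is unavoidable.

4. The gap in (4) is averaged over novel tasks. If the covers are uniform, it can be bounded on every task, including tasks outside the environment.

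**Theorem 3.** *If (2) holds, and (3) holds with $\mathcal C_\infty$ in place of $\mathcal C$, then the second conclusion in (4) can be strengthened to $\sup_P\mathrm{gap}_P(\hat{\mathcal H})\le\varepsilon/2$.*

*Proof.* See Appendix A.3. ∎

### 2.4 Why the Learner Must Leave the Family

No theorem of this kind holds for learners that return a member of $\mathbb H$.

**Proposition 4.** *There is a Boolean family with $\mathcal C(\alpha,\mathbb H_l^j)\le(1+1/\alpha)^j$ for all $\alpha$ and $j$ that has the following property. For all $n$ and $m$, every learner with outputs in $\mathbb H$ has $\mathbb E\,\mathrm{er}_Q(\hat{\mathcal H})\ge1/4$ on some environment for which a member of $\mathbb H$ has zero loss.*

*Proof.* Use the discrete loss, and let $h_x$ equal $+1$ at $x$ and $-1$ elsewhere. Partition $X=\mathbb N$ into blocks $X_t$ of size $2t$, $t\ge1$. Let $\mathbb H$ consist of the spaces $\mathcal H_S=\{h_x:x\in S\}$, where $S\subset X_t$ and $|S|=t$ for some $t$. Under any task, the constant $-1$ and the $h_x$ for which $x$ has probability above $\alpha$ form an $\alpha$-cover of all the $h_x$. This gives the capacity bound.

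Take $t=4n$ and choose $S\subset X_t$ uniformly at random. Let $Q$ be uniform over the point masses at $(x,+1)$, $x\in S$. Then $\mathrm{er}_Q(\mathcal H_{S'})=1-|S\cap S'|/t$. The sample reveals at most $n$ points of $S$, and each other point of $X_t$ lies in $S$ with conditional probability at most $1/2$. Any output $\mathcal H_{S'}$ thus has $\mathbb E|S\cap S'|\le n+t/2=3t/4$. ∎

## 3. Feature Learning

### 3.1 General Feature Classes

Let $\mathcal F$ be a set of feature maps $X\to V$, let $\mathcal G$ be a set of output functions $V\to Y$, and let $\mathbb H=\{\mathcal G\circ f:f\in\mathcal F\}$. We use Baxter's two measures of complexity.

- Let $a$ be the logarithm of the $\varepsilon/64$-covering number of the loss class of $\mathcal G$ in $L^1$, maximized over distributions on $V\times Y$.
- Let $b$ be the logarithm of the $\varepsilon/64$-covering number of $\mathcal F$ under the distance $\mathbb E_P\sup_{g\in\mathcal G}|l(g(f(x)),y)-l(g(f'(x)),y)|$, maximized over $P$.

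**Corollary 5.** *The conclusion of Theorem 2 holds if $n$ satisfies (2) and*

$$m\ge\frac{512}{\varepsilon^2}\Big(1+a+\frac{256\,b}{\varepsilon n}\Big).$$

*Proof.* We follow the proof of Baxter's Theorem 6. Given $P_1,\dots,P_j$, cover $\mathcal F$ under their average. For each $f$ in this cover and each $u$, cover the loss class of $\mathcal G$ under the image of $P_u$ by $(x,y)\mapsto(f(x),y)$. The triangle inequality gives $\log\mathcal C(\varepsilon/32,\mathbb H_l^j)\le ja+b$. Now take $j=\lfloor\varepsilon n/128\rfloor$, which is at least $\varepsilon n/256$ by (2). ∎

To reach $m=O((a+1)/\varepsilon^2)$, the cost of a task when the features are known, Baxter's bounds ask for order $(b+\log(1/\delta))/\varepsilon^2$ tasks. Corollary 5 asks for

$$n=O\Big(\frac{b}{(a+1)\,\varepsilon}+\frac1{\varepsilon^2}\log\frac5\delta\Big).\tag{5}$$

Baxter suggested that his bound on $n$ might be loose because it takes no account of $\mathcal G$. In (5), the complexity of $\mathcal G$ divides that of $\mathcal F$.

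### 3.2 Neural Network Features

Consider Baxter's networks, which have $k$ features, $W$ feature weights, bounded weights, a Lipschitz sigmoid and squared loss. His estimates (Baxter, 2000, Appendix B.3) are $a=O(k\log(1/\varepsilon))$ and $b=O(W\log(1/\varepsilon))$. Hence, for every $n$ satisfying (2), it suffices to take

$$m=O\Big(\frac1{\varepsilon^2}\Big(k+\frac W{\varepsilon n}\Big)\log\frac1\varepsilon\Big).$$

This bound also holds for arbitrary tasks on $\mathbb R^D\times[0,1]$. The networks share a Lipschitz constant. So for any $\zeta>0$ there is a countable grid such that rounding an example changes the loss of each network by at most $\zeta$, and rounding a label changes the loss of any prediction by at most $\zeta$. Run the learner on the rounded data, and let its hypotheses round their inputs. Both inequalities in (4) then hold with an extra $2\zeta$, and $\zeta$ affects neither $n$ nor $m$.

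If the inputs are bounded, a grid on the weights gives $\log\mathcal C_\infty(\alpha,\mathbb H_l^j)\le(W+(k+1)j)\log(\kappa/\alpha)$, where $\kappa$ depends on the architecture and on the bounds. Theorem 3 then applies as well.

### 3.3 Upper and Lower Bounds for Boolean Families

Now let $Y=\{\pm1\}$ and $Z=X\times Y$, with the discrete loss. Following Baxter, say that $\mathbb H$ *shatters* a $j\times d$ matrix $(x_{rc})$ of inputs if every $j\times d$ sign matrix equals $(h_r(x_{rc}))$ for some $(h_1,\dots,h_j)\in\mathbb H^j$. Let $d_{\mathbb H}(j)$ be the supremum of the $d$ for which such a matrix exists.

**Definition 3.** *Let $m^*(n,\varepsilon)$ be the least $m$ for which some bias learner on $(n,m)$-samples, possibly randomized, satisfies*

$$\mathbb E\,\mathrm{er}_Q(\hat{\mathcal H})\le\inf_{\mathcal H\in\mathbb H}\mathrm{er}_Q(\mathcal H)+\varepsilon\qquad\text{and}\qquad\mathbb E\,\mathrm{gap}_Q(\hat{\mathcal H})\le\varepsilon\tag{6}$$

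*for every environment $Q$.*

**Theorem 6.** *There are universal constants $c,C>0$ with the following property. Let $\mathbb H$ be any Boolean family in which some space has at least two members. For all $n\ge1$ and $0<\varepsilon\le1/32$,*

$$c\,\frac{d_{\mathbb H}(\lceil\varepsilon n\rceil)}{\varepsilon^2}\ \le\ m^*(n,\varepsilon)\ \le\ C\,\frac{d_{\mathbb H}(\lceil\varepsilon n\rceil)}{\varepsilon^2}.$$

*The lower bound holds even if the learner is told the $n$ training tasks exactly.*

*Proof.* See Appendix B. ∎

Baxter introduced $d_{\mathbb H}$ to describe the learning of a fixed set of tasks. Theorem 6 shows that it also determines the complexity of learning a bias for novel tasks. Two special cases follow. In each, $X$ is a countable subset of $\mathbb R^D$ containing a largest shattered matrix for every $j$.

1. **Linear threshold networks.** Suppose the feature map has $k'\ge k$ hidden nodes and $D\ge\max\{3,k\}$. Theorems 15 and 16 of Baxter (2000) state that
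$$\tfrac12\big(\lfloor W/2j\rfloor+k+1\big)\le d_{\mathbb H}(j)\le2\big(W/j+k+1\big)\log_2\big(2e(k+k'+1)\big).$$
So $m^*(n,\varepsilon)$ has order $(k+W/\lceil\varepsilon n\rceil)/\varepsilon^2$, up to that logarithm. Thus $O(W/(k\varepsilon))$ tasks bring $m$ within the logarithm of $k/\varepsilon^2$. Conversely, when $W/k$ is large, $m=O(k/\varepsilon^2)$ requires $\Omega(W/(k\varepsilon))$ tasks. For learners that may leave the family, this answers Baxter's question: order $W$ tasks are not necessary, but order $W/k$ are.

2. **Linear features.** For halfspaces on a shared linear map $\mathbb R^D\to\mathbb R^k$, Aliakbarpour et al. (2024) show that the $j$-task class has VC dimension $O(Dk+jk)$. Hence $d_{\mathbb H}(j)=O(k+Dk/j)$, and $O(D/\varepsilon)$ tasks with $O(k/\varepsilon^2)$ examples each suffice for (6). Their learner that returns a hypothesis space, a member of $\mathbb H$, uses $\tilde O(Dk^2/\varepsilon^4)$ tasks.

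## 4. Conclusion

The capacity that governs the joint learning of several tasks is enough to govern the learning of a hypothesis space for novel ones. For Boolean families the resulting trade-off between tasks and examples is exact up to constants. Several questions remain.

- **Guarantees on every task.** We do not know whether Theorem 3 holds with $\mathcal C$ in place of $\mathcal C_\infty$.
- **Deterministic hypotheses.** The proof relies on the convexity of $K$. It is not clear whether randomized prediction is necessary.
- **Explicit learners.** Our learner is obtained by minimax and compactness. An explicit one might be efficient for particular families, and might extend measurably to all separable metric spaces.

## Appendix A. Proofs of Theorems 2 and 3

For $z=(e_1,\dots,e_m)\in Z^m$, $\sigma\in\{\pm1\}^m$ and $\varphi\colon Z\to\mathbb R$, write

$$\langle\sigma,\varphi\rangle_z:=\frac1m\sum_{q=1}^m\sigma_q\,\varphi(e_q).$$

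Inside these brackets a hypothesis stands for its loss function. Sign vectors are always uniformly distributed. Put $\mathrm{Rad}_z(\mathcal H):=\mathbb E_\sigma\sup_{g\in\mathcal H}\langle\sigma,g\rangle_z$, which lies in $[0,1/2]$.

The standard symmetrization inequality (see Bartlett & Mendelson, 2002) states that $\mathrm{gap}_P(\mathcal H)\le2\,\mathbb E_{z\sim P^m}\mathrm{Rad}_z(\mathcal H)$. Let $\mu$ be the law of a single training set drawn from the environment. Then

$$\mathrm{gap}_Q(\mathcal H)\le2\,\mathbb E_{z\sim\mu}\mathrm{Rad}_z(\mathcal H),\qquad\mathrm{er}_Q(\mathcal H)\le\mathbb E_{z\sim\mu}\hat{\mathrm{er}}_z(\mathcal H)+\mathrm{gap}_Q(\mathcal H),\tag{7}$$

where the second inequality is immediate from the definitions.

Fix an arbitrary *default hypothesis* $h_0\colon X\to Y$, and define

$$R_j:=\sup_{z_1,\dots,z_j\in Z^m}\ \mathbb E\,\sup_{\mathcal H\in\mathbb H}\ \frac1j\sum_{u=1}^j\ \sup_{h\in\mathcal H\cup\{h_0\}}\langle\sigma_u,h-h_0\rangle_{z_u},\tag{8}$$

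where $\sigma_1,\dots,\sigma_j$ are independent sign vectors. Every term of the sum is nonnegative.

**Lemma 7.** *For every $\alpha>0$,*

$$R_j\le\alpha+\sqrt{\frac{\log\big(2^j\,\mathcal C(\alpha,\mathbb H_l^j)\big)}{2jm}}.$$

*Proof.* Take an $\alpha$-cover for the empirical distributions of $z_1,\dots,z_j$. Enlarge it, by a factor of at most $2^j$, by allowing any subset of coordinates to be replaced by $(h_0)_l$. The enlarged set covers all the tuples that occur in (8), so passing to it costs at most $\alpha$.

Replacing the subtracted $h_0$ by the constant $1/2$ does not change the expectation. For a fixed tuple $\varphi$, the average $\frac1j\sum_u\langle\sigma_u,\varphi_u-\frac12\rangle_{z_u}$ is centered and sub-Gaussian with variance proxy $1/(4jm)$. The expected maximum of $B$ such variables is at most $\sqrt{\log B/(2jm)}$. ∎

All our upper bounds come from the next theorem. Call a tuple $s=(s_1,\dots,s_N)$ of $N$ training sets a *state*. Let $s_{-i}$ be the multiset of its entries other than the $i$th, and put $L(s):=\inf_{\mathcal H\in\mathbb H}\hat{\mathrm{er}}_s(\mathcal H)$.

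**Theorem 8.** *Let $N$ and $j$ be positive integers, and put $\eta:=2R_j+4j/N$. There is a map $\mathcal A_N$ from multisets of $N-1$ training sets to nonempty subsets of $K$ such that every state $s$ satisfies*

$$\frac1N\sum_{i=1}^N\hat{\mathrm{er}}_{s_i}\big(\mathcal A_N(s_{-i})\big)\le L(s)+\eta,\qquad\frac1N\sum_{i=1}^N\mathrm{Rad}_{s_i}\big(\mathcal A_N(s_{-i})\big)\le\eta.\tag{9}$$

### A.1 Proof of Theorem 8

We express (9) as a system of affine inequalities and consider a weighted average of them. The weights define a Markov chain that changes one training set at a time. The hypotheses are obtained by running the chain briefly and solving the multi-task problem where it stops. Any correlation they have with random signs then appears as correlation of a single multi-task solution with about $j$ independent sign vectors, and $R_j$ limits this.

#### A.1.1 A System of Affine Inequalities

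The unknown is an array $f=(f_{i,s})$ of elements of $K$, indexed by $1\le i\le N$ and by states $s$. Write $s'\sim_is$ if $s'$ and $s$ agree outside coordinate $i$. A *challenge at $s$* is a map $\chi$ that assigns to each $i$ and each $\sigma\in\{\pm1\}^m$ a state $\chi(i,\sigma)\sim_is$. Define

$$U_s(f):=\frac1N\sum_i\hat{\mathrm{er}}_{s_i}(f_{i,s})-L(s),\qquad V_{s,\chi}(f):=\frac1N\sum_i\mathbb E_\sigma\big\langle\sigma,f_{i,\chi(i,\sigma)}\big\rangle_{s_i}.$$

It suffices to find $f$ with

$$U_s(f)\le\eta\quad\text{and}\quad V_{s,\chi}(f)\le\eta\qquad\text{for all }s\text{ and }\chi.\tag{10}$$

To see this, note that the solution set of (10) is convex and is preserved by permuting the $N$ coordinates. Averaging over permutations gives a solution in which $f_{i,s}$ depends only on $s_i$ and the multiset $s_{-i}$. Put $\mathcal A_N(s_{-i}):=\{f_{i,s'}:s'\sim_is\}$. The bound on $U_s$ gives the first part of (9). Taking the supremum over $\chi$ in the bound on $V_{s,\chi}$ gives the second.

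The arrays form a compact convex set, and all the functions in (10) are affine and continuous. So it is enough to solve each finite subsystem. Such a subsystem involves a finite set $\Omega$ of states, counting the values of its challenges. We may assume that it includes $U_s$ for every $s\in\Omega$.

Suppose it has no solution. By the separating hyperplane theorem there are nonnegative weights $\pi_1(s)$ and $\pi_2(s,\chi)$ on its inequalities, summing to one, with

$$\min_f\Big[\sum_s\pi_1(s)\,U_s(f)+\sum_{s,\chi}\pi_2(s,\chi)\,V_{s,\chi}(f)\Big]>\eta.\tag{11}$$

The functions are bounded, so a small perturbation makes all these weights positive and preserves (11). We construct an $f$ that contradicts it.

#### A.1.2 The Markov Chain

On $\Omega$ define

$$\pi(s):=\pi_1(s)+\sum_\chi\pi_2(s,\chi),\qquad F_i(s,s'):=\sum_\chi\pi_2(s,\chi)\Pr_\sigma\{\chi(i,\sigma)=s'\}.$$

Thus $\pi$ is a positive probability distribution. Choose an integer $M>j$ so large that $\theta:=j/M$ satisfies $\theta\sum_{s'}F_i(s',s)\le(1-\theta)\pi(s)$ for all $i$ and $s$.

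We define a chain $S_0,\dots,S_M$. Step $u$ uses a uniform coordinate $I_u$, a coin $\xi_u\in\{0,1\}$ with mean $\theta$, and a sign vector $\sigma_u$. All of these are independent of one another and of $S_0$. From $S_{u-1}=s$, the step proceeds as follows, using fresh randomness for the remaining choices.

- If $\xi_u=1$, select the challenge $\chi$ with probability $\pi_2(s,\chi)/\pi(s)$, and move to $\chi(I_u,\sigma_u)$. This is a *forward* step.
- If $\xi_u=0$, move to $s'$ with probability $\theta F_{I_u}(s',s)/\big((1-\theta)\pi(s)\big)$. This is a *backward* step.
- In either case, with the remaining probability the step is *idle* and $S_u=s$.

A step can change only coordinate $I_u$. For $s\ne s'$,

$$\pi(s)\Pr\{S_u=s'\mid S_{u-1}=s\}=\frac\theta N\sum_i\big[F_i(s,s')+F_i(s',s)\big].$$

The right side is symmetric in $s$ and $s'$, so $\pi$ is stationary. Write $\mathbb E_s$ and $\mathbb E_\pi$ for expectations with $S_0=s$ and $S_0\sim\pi$ respectively.

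Let $A_r$ be the set of coordinates $I_u$ of the non-idle steps $u\le r$. Under $\pi$, a step is forward with probability $\theta\sum_{s,\chi}\pi_2(s,\chi)\le\theta$, and it is backward with the same probability. Therefore

$$\mathbb E_\pi|A_r|\le2\theta r.\tag{12}$$

For each $s\in\Omega$, choose $(h_1^s,\dots,h_N^s)\in\mathbb H^N$ with $\frac1N\sum_i\hat{\mathrm{er}}_{s_i}(h_i^s)\le L(s)+j/N$. Define the finite mixtures

$$f^r_{i,s}:=\mathbb E_s\Big[\mathbf 1\{i\notin A_r\}\,h_i^{S_r}+\mathbf 1\{i\in A_r\}\,h_0\Big],\qquad f:=\frac1M\sum_{r=0}^{M-1}f^r.$$

Entries indexed by states outside $\Omega$ play no part.

#### A.1.3 Bounding the Two Sums

**Lemma 9.** $\sum_s\pi_1(s)\,U_s(f)\le3j/N$.

*Proof.* Start the chain at $s$. Then $S_r$ agrees with $s$ outside $A_r$, so $L(S_r)\le L(s)+|A_r|/N$. Since losses are nonnegative,

$$\frac1N\sum_{i\notin A_r}\hat{\mathrm{er}}_{s_i}\big(h_i^{S_r}\big)\le L(S_r)+\frac jN.$$

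Each coordinate in $A_r$ contributes a loss of at most one. Hence $U_s(f^r)\le j/N+2\,\mathbb E_s|A_r|/N$. This bound is nonnegative and $\pi_1\le\pi$, so (12) gives

$$\sum_s\pi_1(s)\,U_s(f^r)\le\frac{j+4\theta r}N.$$

Average over $0\le r<M$ and use $\theta M=j$. ∎

**Lemma 10.** $\sum_{s,\chi}\pi_2(s,\chi)\,V_{s,\chi}(f)\le2R_j+j/N$.

*Proof.* Start the chain from $\pi$. Let $z^u$ be entry $I_u$ of $S_{u-1}$, and put

$$\Delta_u:=\big\langle\sigma_u,\ h^{S_M}_{I_u}-h_0\big\rangle_{z^u}\in[-1,1].$$

Call step $u$ *lasting* if it is forward and no later non-idle step uses the coordinate $I_u$.

Condition on the first $u$ steps, with step $u$ forward. By the Markov property and the definition of $f^{M-u}$, the conditional mean of $\Delta_u\mathbf 1\{u\text{ lasting}\}$ is $\langle\sigma_u,f^{M-u}_{I_u,S_u}-h_0\rangle_{z^u}$. By stationarity, step $u$ is a forward step from $s$ with challenge $\chi$ with probability $\theta\pi_2(s,\chi)$. This event is independent of $(I_u,\sigma_u)$. Since $\mathbb E_\sigma\langle\sigma,h_0\rangle_z=0$ for each $z$,

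$$\mathbb E_\pi\big[\Delta_u\mathbf 1\{u\text{ lasting}\}\big]=\theta\sum_{s,\chi}\pi_2(s,\chi)\,V_{s,\chi}(f^{M-u}).$$

Summing over $u=1,\dots,M$ gives

$$j\sum_{s,\chi}\pi_2(s,\chi)\,V_{s,\chi}(f)=\mathbb E_\pi\sum_{u\text{ lasting}}\Delta_u.\tag{13}$$

We split the lasting steps according to whether $I_u\in A_{u-1}$. The pair $(\xi_u,I_u)$ is independent of the past, so (12) gives $\Pr\{\xi_u=1,\ I_u\in A_{u-1}\}\le2\theta^2(u-1)/N$. The steps with $I_u\in A_{u-1}$ therefore contribute at most $\theta^2M^2/N=j^2/N$ to (13).

For each remaining lasting step, $z^u$ is entry $I_u$ of the initial state $S_0$. Moreover, all the hypotheses $h_i^{S_M}$ lie in one member of $\mathbb H$. Put $J:=\{u:\xi_u=1\}$. The sum of $\Delta_u$ over these steps is then at most

$$\sup_{\mathcal H\in\mathbb H}\ \sum_{u\in J}\ \sup_{h\in\mathcal H\cup\{h_0\}}\langle\sigma_u,h-h_0\rangle_{(S_0)_{I_u}},\tag{14}$$

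because the added terms are nonnegative.

Condition on $S_0$ and on all the $I_u$ and $\xi_u$. The set $J$ and the training sets in (14) are now fixed, while the $\sigma_u$ remain independent and uniform. Divide $J$ into $\lceil|J|/j\rceil$ groups of size $j$, padding the last with arbitrary training sets and fresh signs. Padding can only increase (14). By (8), each group contributes at most $jR_j$ in expectation. Since $\mathbb E|J|=j$, the mean of (14) is at most $\mathbb E(|J|+j)R_j=2jR_j$.

The right side of (13) is thus at most $2jR_j+j^2/N$. Divide by $j$. ∎

By Lemmas 9 and 10, the bracket in (11) is at most $2R_j+4j/N=\eta$ at our array $f$. This contradiction proves Theorem 8. ∎

### A.2 Proof of Theorem 2

Lemma 7 with $\alpha=\varepsilon/32$, together with (3), gives $R_j\le\varepsilon/16$. Put $\gamma:=\varepsilon/16$ and $T:=\{t\in\mathbb N:n/2<t\le n\}$. For $t\in T$ we have $2R_j+4j/t\le3\gamma$, so Theorem 8 with $N=t$ gives (9) with $3\gamma$ in place of $\eta$.

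Set $\mathcal H_t:=\mathcal A_t(\{z_1,\dots,z_{t-1}\})$. The learner outputs

$$\hat{\mathcal H}:=\Big\{\frac1{|T|}\sum_{t\in T}g_t\ :\ g_t\in\mathcal H_t\text{ for each }t\in T\Big\}.$$

The $g_t$ are chosen independently of one another. So for every $z$, both $\hat{\mathrm{er}}_z(\hat{\mathcal H})$ and $\mathrm{Rad}_z(\hat{\mathcal H})$ are the averages over $t\in T$ of the corresponding quantities for $\mathcal H_t$.

Choose $\mathcal H^\circ\in\mathbb H$, as a function of the multiset $\{z_1,\dots,z_n\}$, with $\hat{\mathrm{er}}_{\mathbf z}(\mathcal H^\circ)\le L(\mathbf z)+\gamma$. Define the $[0,1]$-valued variables

$$e_t:=\hat{\mathrm{er}}_{z_t}(\mathcal H_t),\qquad\rho_t:=2\,\mathrm{Rad}_{z_t}(\mathcal H_t),\qquad c_t:=\hat{\mathrm{er}}_{z_t}(\mathcal H^\circ),$$

and let $\bar e,\bar\rho,\bar c$ be their averages over $T$.

We use the Hoeffding–Azuma inequality in the following form. Suppose $|T|$ adapted variables take values in an interval of length $\lambda$. Then their average deviates in a given direction from the average of their conditional means by more than $\lambda\gamma$ with probability at most $e^{-2|T|\gamma^2}$. Since $|T|\ge n/2$, condition (2) makes this at most $\delta/5$. Each of the five inequalities in (15)–(17) will fail with at most that probability.

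*Forward in time.* Given $z_1,\dots,z_{t-1}$, the space $\mathcal H_t$ is fixed and $z_t\sim\mu$. Hence

$$\mathbb E_{z\sim\mu}\hat{\mathrm{er}}_z(\hat{\mathcal H})\le\bar e+\gamma,\qquad2\,\mathbb E_{z\sim\mu}\mathrm{Rad}_z(\hat{\mathcal H})\le\bar\rho+\gamma.\tag{15}$$

*Backward in time.* Let $\mathcal E_t$ be the $\sigma$-algebra generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_n$. These grow as $t$ decreases, and $e_t,\rho_t,c_t$ are $\mathcal E_{t-1}$-measurable. Given $\mathcal E_t$, the space $\mathcal H^\circ$ is fixed and $z_t$ is a uniform member of the multiset. Thus $\mathbb E[c_t\mid\mathcal E_t]\ge L(z_1,\dots,z_t)$, and (9) yields

$$\mathbb E[e_t-c_t\mid\mathcal E_t]\le3\gamma,\qquad\mathbb E[\rho_t\mid\mathcal E_t]\le6\gamma.$$

As $e_t-c_t\in[-1,1]$, it follows that

$$\bar e-\bar c\le5\gamma,\qquad\bar\rho\le7\gamma.\tag{16}$$

*The comparison space.* Given the whole multiset, the $c_t$ with $t\in T$ are a sample without replacement from a population with mean $\hat{\mathrm{er}}_{\mathbf z}(\mathcal H^\circ)$. Hoeffding (1963) proves the same tail bound for such samples, so

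$$\bar c\le L(\mathbf z)+2\gamma.\tag{17}$$

With probability at least $1-\delta$, all five inequalities hold. Then (7) gives $\mathrm{gap}_Q(\hat{\mathcal H})\le8\gamma=\varepsilon/2$. Also $\mathbb E_{z\sim\mu}\hat{\mathrm{er}}_z(\hat{\mathcal H})\le L(\mathbf z)+8\gamma$. A second use of (7) gives $\mathrm{er}_Q(\hat{\mathcal H})\le L(\mathbf z)+\varepsilon$, which completes (4). ∎

### A.3 Proof of Theorem 3

Put $\mathrm{Rad}^*(\mathcal H):=\sup_{z\in Z^m}\mathrm{Rad}_z(\mathcal H)$. Let $R_j'$ be the right side of Lemma 7 with $\alpha=\varepsilon/32$ and with $\mathcal C_\infty$ in place of $\mathcal C$. By assumption $R_j'\le\varepsilon/16$. We claim that Theorem 8 holds with $\mathrm{Rad}^*$ in place of $\mathrm{Rad}_{s_i}$ and $R_j'$ in place of $R_j$.

Let a challenge also name a training set $z_{\chi,i}$ for each $i$, and use it in place of $s_i$ in $V_{s,\chi}$. The reduction to a finite subsystem, the chain and Lemma 9 are unchanged. In Lemma 10, let $z^u:=z_{\chi,I_u}$ when step $u$ is forward with challenge $\chi$, and let $z^u$ be a fixed training set otherwise. Identity (13) holds as before. Its right side is at most the mean of (14) with $z^u$ in place of $(S_0)_{I_u}$.

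Condition on the coins only, and form padded groups of size $j$ as before. Now $z^u$ may depend on earlier signs. However, $\sigma_u$ is still uniform given the past and $z^u$, and a uniform cover does not depend on the $z^u$. For each tuple $\varphi$ in the enlarged cover, the group average of $\langle\sigma_u,\varphi_u-\frac12\rangle_{z^u}$ is centered and sub-Gaussian with variance proxy $1/(4jm)$, by successive conditioning. The terms $\langle\sigma_u,h_0-\frac12\rangle_{z^u}$ have mean zero. The proof of Lemma 7 therefore bounds each group by $jR_j'$, and the claim follows.

Finally, repeat Section A.2 with $\rho_t:=2\,\mathrm{Rad}^*(\mathcal H_t)$. For every task $P$, $\mathrm{gap}_P(\hat{\mathcal H})\le2\,\mathrm{Rad}^*(\hat{\mathcal H})\le\bar\rho\le7\gamma$. The rest is unchanged. ∎

## Appendix B. Proof of Theorem 6

Write $d(j):=d_{\mathbb H}(j)$. Some space contains two hypotheses that differ at a point, and placing this point in every row shows that $d(j)\ge1$ for all $j$.

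**Lemma 11.**

1. *If $q$ is a positive integer and $j'\le qj$, then $d(j)\le2q\,d(j')$.*
2. *There is a universal constant $C_0$ with $R_j\le C_0\sqrt{d(j)/m}$.*

*Proof.* For part 1, take a shattered $j\times d$ matrix. Cut $q$ disjoint pieces of length $\lfloor d/q\rfloor$ from each row, and keep $j'$ of the pieces. They form a shattered matrix, since a tuple in $\mathbb H^{j'}$ may repeat a hypothesis. Thus $d<q(d(j')+1)\le2q\,d(j')$.

For part 2, let $d=d(j)$ be finite. Consider the class of functions $(u,x)\mapsto h_u(x)$ with $(h_1,\dots,h_j)\in\mathbb H^j$. Suppose it shatters $v$ pairs. Divide the pairs with each given $u$ into pieces of size $d+1$, leaving at most $d$ over. This produces at least $(v-jd)/(d+1)$ pieces. Any $j$ pieces would form a shattered $j\times(d+1)$ matrix, so $v<j(2d+1)\le3jd$.

Allowing $h_0$ in any subset of coordinates gives a union of $2^j$ classes, each of VC dimension at most $3jd$. By Sauer's lemma the union has VC dimension $O(jd)$, and so does its loss class. A $\{0,1\}$-valued class of VC dimension at most $v$ has Rademacher average $O(\sqrt{v/p})$ on any $p$ points (Dudley, 1978; Haussler, 1995). Take $p=jm$. ∎

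### B.1 The Upper Bound

Put $j:=\max\{1,\lfloor\varepsilon n/24\rfloor\}$. Then $\lceil\varepsilon n\rceil\le48j$, so $d(j)\le96\,d(\lceil\varepsilon n\rceil)$. By Lemma 11, $R_j\le\varepsilon/12$ for some $m\le C\,d(\lceil\varepsilon n\rceil)/\varepsilon^2$.

If $\varepsilon n<24$, output the union of all the members of $\mathbb H$. Its loss is at most that of any member, and by (7) its gap is at most $2R_1\le\varepsilon$.

Otherwise output $\hat{\mathcal H}:=\mathcal A_{n+1}(\{z_1,\dots,z_n\})$. Here $\eta\le\varepsilon/6+\varepsilon/6=\varepsilon/3$. Apply (9) to a state $s$ of $n+1$ independent training sets and take expectations. By exchangeability,

$$\mathbb E\,\mathbb E_{z\sim\mu}\hat{\mathrm{er}}_z(\hat{\mathcal H})\le\mathbb E\,L(s)+\eta,\qquad\mathbb E\,\mathbb E_{z\sim\mu}\mathrm{Rad}_z(\hat{\mathcal H})\le\eta.$$

Since $\mathbb E\,L(s)\le\inf_{\mathcal H\in\mathbb H}\mathrm{er}_Q(\mathcal H)$, the inequalities (7) give (6).

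### B.2 The Lower Bound

Put $j:=\lceil16\varepsilon n\rceil$, and let $(x_{rc})$ be a shattered $j\times d$ matrix. The entries within each row are necessarily distinct. Choose a sign matrix $\omega$ uniformly at random. Row $r$ gives two tasks, both with inputs uniform on that row. The *clean* task labels $x_{rc}$ by $\omega_{rc}$. The *noisy* task labels each example by a fair coin.

The environment $Q_\omega$ picks a uniform row. It then picks the clean task of that row with probability $8\varepsilon$, and the noisy task otherwise. Suppose a learner satisfies (6) for every $Q_\omega$. All expectations below include the choice of $\omega$.

Let $\bar g(x)\in[-1,1]$ be the mean prediction of $g$, so that $g_l(x,y)=(1-y\bar g(x))/2$. With $\tau$ uniform on $\{\pm1\}^d$, define

$$w_r:=\mathbb E_\tau\sup_{g\in\hat{\mathcal H}}\frac1d\sum_{c=1}^d\tau_c\,\bar g(x_{rc})\in[0,1],\qquad w:=\frac1j\sum_{r=1}^j\mathbb E\,w_r.$$

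*The clean tasks force $w$ to be large.* Let $E_r$ be the event that none of the $n$ draws selects the clean task of row $r$. Then $\Pr(E_r)\ge1-8\varepsilon n/j\ge1/2$. Given $E_r$, row $r$ of $\omega$ is uniform and independent of $\hat{\mathcal H}$, even if the learner is told the training tasks. The expected least error of $\hat{\mathcal H}$ on that clean task is therefore at least

$$\mathbb E\big[\mathbf 1_{E_r}(1-w_r)/2\big]\ge\tfrac12\big(\tfrac12-\mathbb E\,w_r\big).$$

By shattering, some member of $\mathbb H$ has zero error on all the clean tasks. Every hypothesis has error $1/2$ on the noisy tasks. So the first part of (6) gives $\varepsilon\ge8\varepsilon\cdot\frac12(\frac12-w)$, that is, $w\ge1/4$.

*The noisy tasks then force $m$ to be large.* Let $P$ be the noisy task of row $r$. In a fresh sample of size $m$ from $P$, let $B_c$ be the sum of the labels observed at $x_{rc}$. Then

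$$\mathrm{gap}_P(\hat{\mathcal H})=\frac1{2m}\,\mathbb E_B\sup_{g\in\hat{\mathcal H}}\sum_{c=1}^dB_c\,\bar g(x_{rc}).$$

The vector $(B_c)$ has the same law as $(\tau_c|B_c|)$ with $\tau$ independent. Jensen's inequality, applied with $\tau$ fixed, gives $\mathrm{gap}_P(\hat{\mathcal H})\ge d\,w_r\,\mathbb E|B_1|/(2m)$.

Put $\lambda:=m/d$. Then $\mathbb EB_1^2=\lambda$ and $\mathbb EB_1^4\le\lambda+3\lambda^2$. By Hölder's inequality,

$$\mathbb E|B_1|\ge\frac{(\mathbb EB_1^2)^{3/2}}{(\mathbb EB_1^4)^{1/2}}\ge\frac{\lambda}{\sqrt{1+3\lambda}}.$$

The gap on the clean tasks is nonnegative, so the second part of (6) gives

$$\varepsilon\ge\frac{(1-8\varepsilon)\,w}{2\sqrt{1+3\lambda}}\ge\frac1{16\sqrt{1+3\lambda}}.$$

Since $\varepsilon\le1/32$, it follows that $m\ge d/(1024\,\varepsilon^2)$. This holds for every finite $d\le d(j)$. Finally $j\le16\lceil\varepsilon n\rceil$, so Lemma 11 gives $d(j)\ge d(\lceil\varepsilon n\rceil)/32$. ∎
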